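# Imprecise but Covered – The Optimal Safety Post-Processor for Overlap Guarantees in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly where an object can be when only its overlap with a prediction is guaranteed. Let $P\subset\mathbb R^n$ be any convex prediction. We prove that a point $x$ belongs to some convex object with Intersection-over-Union at least $\alpha$ if and only if the copy of $P$ dilated about $x$ by the factor $(1+\alpha)^{1/n}$ covers at least a fraction $\alpha$ of $P$. These points form a convex region that every sound safety post-processor must contain. We then obtain the optimal region for log-concave confidence maps, for arbitrary overlap criteria, and for non-convex objects that fill a given fraction of their convex hull. Finally, we derive sharp bounds on the buffer that a motion planner needs, and the exact worst-case collision probability under a given distribution of the overlap.

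## 1 Introduction

Perception modules for autonomous driving are commonly trained and accepted on the basis of overlap metrics, above all the Intersection-over-Union (IoU). A motion planner needs a different kind of information, namely which points of space are certainly free. A safety argument must therefore convert a statement about volumes into a statement about containment.

Schuster, Seferis, Burton and Cheng [1] made this conversion for a pair of axis-aligned rectangles. If their IoU is at least $\alpha$, then enlarging the prediction by $(2-\alpha)/\alpha$ covers the ground truth. They asked for extensions to 3D and to finer metrics with less conservative margins. Behind these requests lies a question that does not mention boxes: *what is the smallest region that an overlap guarantee certifies to contain the object?*

In this paper, we answer this question for every convex prediction $P$, every dimension and every threshold. For convex objects, the region is

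$$
E_\alpha(P)=\Big\{x:\ \big|P\cap\big(x+\lambda(P-x)\big)\big|\ge\alpha|P|\Big\},\qquad \lambda=(1+\alpha)^{1/n},
\tag{1}
$$

where $|\cdot|$ denotes volume. An optimization over all convex shapes thus reduces to the volume of a single intersection. The result is optimal among *all* post-processors, since each point of $E_\alpha(P)$ is occupied by an explicit admissible object.

Subsequently, we relax the assumptions on the prediction, the metric and the object. For any log-concave confidence map, such as a Gaussian heatmap, we determine the largest overlap of a convex object of given volume that contains a given point. This yields the optimal region for the Dice score, for precision and recall, and for their combinations. For convex predictions, it also yields the optimal region for non-convex objects of given solidity. All of these results come from one observation: if the object is optimized separately along each ray from $x$, with convexity ignored, then the optimum can be chosen convex anyway.

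Finally, we turn to motion planning. We find the best possible upper and lower bounds on the required buffer. The lower bound shows a limitation of the metric itself. For convex objects in 3D at $\alpha=0.7$, every sound post-processor must reserve more than ten times the predicted volume, whatever convex shape is predicted.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the characterizations, and Section 5 applies them to motion planning. Section 6 evaluates the formulas, and Section 7 lists open problems.

## 2 Related Work

Safety post-processing was introduced by Cheng et al. [2], who measured the necessary enlargement on data. The worst-case factor of [1] requires both prediction and ground truth to be axis-aligned boxes, and it is optimal among uniform enlargements. Liao et al. [3] proposed the Intersection-over-Ground-Truth (IoGT) as a safety-oriented metric for 3D detection. Conformal methods calibrate box margins with statistical guarantees, both in images [4,5] and in bird's-eye view [6]. Those guarantees rest on exchangeable data. Ours rest on an overlap bound, and they also apply when the overlap is measured against the shape of the object, as in segmentation.

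In convex geometry, Groemer [7] compared the symmetric difference metric with the Hausdorff metric. The containment result closest to ours is Lemma 5.1 of Böröczky and Henk [8]. It states that if $P$ and $G$ are convex bodies, $P$ has its centroid at the origin, and $|P\triangle G|\le\varepsilon|P|$ with $\varepsilon<1/(4^ne)$, then $G\subseteq(1+4(e\varepsilon)^{1/n})P$. In 3D this requires an error below $0.6\%$. We obtain the exact region for each $P$ and each $\varepsilon\in(0,1)$. If the object is additionally required to contain $P$, the corresponding region is Werner's illumination body [9]. The difficulty in our setting is that an object can give up part of $P$ in order to reach further.

Superlevel sets of the intersection volume of two translated bodies are known as convolution bodies. In the notation of Alonso-Gutiérrez, Jiménez and Villa [10], the set (1) is $(\lambda-1)^{-1}\big(\lambda P+_\alpha(-P)\big)$. The convexity of such sets and the extremal role of simplices are known, and we use those arguments below. Our Lemma 1 is a form of Ball's inequality [11], which extends a theorem of Busemann [12]. To our knowledge, the identification of (1) with the union of all admissible objects is new, as are Theorems 2 and 3.

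## 3 Safe Post-Processing for General Shapes

Throughout, $n\ge2$ and $s_+=\max(s,0)$. A *convex body* is a compact convex subset of $\mathbb R^n$ with non-empty interior. Sums of sets are Minkowski sums, so $P-P=\{p-q:p,q\in P\}$. A *parallel body* of $P$ is the sum of $P$ and a ball centered at the origin. We refer to [13] for standard facts on convex sets.

**Definition 1.** A *prediction* is an upper semicontinuous log-concave function $f:\mathbb R^n\to[0,1]$ with mass $m=\int f\in(0,\infty)$. For a compact object $G$ of positive volume, put

$$
I(G)=\int_G f,\qquad \mathsf{IoU}(f,G)=\frac{I(G)}{m+|G|-I(G)}.
$$

The prediction is *hard* if $f$ is the indicator function of a convex body $P$. In that case we identify $f$ with $P$.

For a hard prediction, this is the usual ratio $|P\cap G|/|P\cup G|$. Oriented boxes, cylinders, ellipsoids and convex hulls of point clouds are all hard predictions.

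**Definition 2.** An *overlap criterion* is a requirement $I(G)\ge\psi(|G|)$, where $\psi:(0,\infty)\to[0,\infty]$ is any function. An object that satisfies it is *admissible*.

The requirement $\mathsf{IoU}\ge\alpha$ is an overlap criterion, since it is equivalent to

$$
I(G)-c|G|\ge cm,\qquad c=\frac{\alpha}{1+\alpha}.
\tag{2}
$$

So are lower bounds on the Dice score $2I/(m+|G|)$, on the precision $I/m$, and on the recall $\mathsf{IoGT}=I/|G|$. Taking the maximum of several functions $\psi$ combines criteria. Setting $\psi=\infty$ outside an interval expresses prior knowledge of the object's volume.

**Definition 3.** A *post-processor* assigns a subset of $\mathbb R^n$ to each prediction. It is *sound* if this subset contains every admissible object. The *optimal region* is the union of all admissible objects.

A post-processor is therefore sound exactly when its output contains the optimal region. Objects are convex bodies except in Section 4.3. For $\alpha\in(0,1]$, we write $E_\alpha(f)$ for the optimal region of the criterion $\mathsf{IoU}\ge\alpha$.

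## 4 Exactly Characterizing the Space an Object Can Occupy

### 4.1 From the IoU to the Optimal Region

The $k$-expansion of [1] dilates a box about its own center. We instead dilate the prediction about the point whose safety is being tested.

**Definition 4.** For $x\in\mathbb R^n$ and $\lambda\ge1$, put $P_{x,\lambda}=x+\lambda(P-x)$.

**Question 1.** Given a prediction and a threshold $\alpha$, which points lie in the optimal region?

The following special case already shows the form of the worst objects.

**Example 1.** Let $P=[0,1]^2$ and $\alpha=9/16$. The expansion of $P$ by $(2-\alpha)/\alpha$ ends at the horizontal coordinate $16/9$. Can an admissible convex object reach $x=(11/4,1/2)$?

*(Solution to Example 1)* It can. Let $G$ be the convex hull of $x$ and the rectangle $[0,9/16]\times[0,1]$. Its triangular part has area $35/32$. The portion outside $P$ is a similar triangle with ratio $4/5$, and hence has area $7/10$. Therefore

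$$
\mathsf{IoU}(P,G)=\frac{9/16+35/32-7/10}{1+7/10}=\frac9{16}.
$$

The rectangle used here is $P\cap P_{x,5/4}$, and $5/4=\sqrt{1+\alpha}$. ∎

For the general case, (2) suggests maximizing $I(G)-c|G|$ over the objects that contain $x$. We do this one ray at a time. For $c\ge0$, a unit vector $\theta$ and $r\ge0$, define

$$
\Phi_c(\theta,r)=\int_0^r\big(f(x+\rho\theta)-c\big)\rho^{n-1}\,d\rho,
\qquad
V_c(x)=\int_{S^{n-1}}\sup_{r\ge0}\Phi_c(\theta,r)\,d\theta .
\tag{3}
$$

Note that $V_0=m$ and that $V_c=0$ for $c\ge1$. A convex body $G$ containing $x$ meets each ray from $x$ in a segment starting at $x$. Polar coordinates therefore give

$$
I(G)-c|G|\le V_c(x)\qquad\text{for every convex body }G\ni x.
\tag{4}
$$

To attain equality, the best segments on the different rays must fit together into a convex set. The next lemma provides the required convexity. Its proof is in Appendix A.1.

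**Lemma 1.** *Let $f$ be a prediction and put $F(y)=n\int_0^1f(ty)\,t^{n-1}dt$. For every $c$, the set $\{F\ge c\}$ is closed and convex, and the set $\{F>c\}$ is convex.*

**Lemma 2.** *Fix $x$ and $c>0$. Each function $\Phi_c(\theta,\cdot)$ has a least maximizer $r_c^-(\theta)$ and a greatest maximizer $r_c^+(\theta)$, and these are bounded measurable functions of $\theta$. Put*

$$
v_c^\pm=\frac1n\int_{S^{n-1}}r_c^\pm(\theta)^n\,d\theta .
$$

*For every positive $v\in[v_c^-,v_c^+]$, there is a convex body $G\ni x$ of volume $v$ with equality in (4).*

*Proof.* Translate so that $x=0$. The set $L=\{f\ge c\}$ is closed and convex. It is bounded because a log-concave function with finite positive integral tends to zero at infinity. Define

$$
D=L\cap\{F\ge c\},\qquad D'=L\cap\{F>c\}.
$$

By Lemma 1, both sets are convex and $D$ is compact. A change of variables gives

$$
\Phi_c(\theta,r)=\frac{r^n}{n}\big(F(r\theta)-c\big).
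\tag{5}
$$

Fix $\theta$. The set $\{r\ge0:r\theta\in L\}$ is empty or an interval $[a,b]$. The continuous function $\Phi_c(\theta,\cdot)$ starts at zero, is non-decreasing on this interval, and is strictly decreasing outside it. Its maximizers therefore form a non-empty compact set, and every positive maximizer lies in $[a,b]$. There are two cases.

1. *The maximum is positive.* Then $a<b$, and $f(r\theta)>c$ for some $r\in[a,b]$. Log-concavity gives $f(r\theta)>c$ throughout $(a,b)$, so $b$ is the only maximizer. By (5), $b\theta\in D'$. Moreover, $b\theta$ is the last point of $L$ on the ray.
2. *The maximum is zero.* Then $0$ is a maximizer. By (5), the ray contains no non-zero point of $D'$, and the positive maximizers are exactly the $r>0$ with $r\theta\in D$.

Let $K$ be any convex set with $D'\subseteq K\subseteq D$, and put $G_K=\operatorname{conv}(\{0\}\cup K)$. The radial function of $G_K$ is $\sup(\{0\}\cup\{r\ge 0:r\theta\in K\})$. In both cases above, this number maximizes $\Phi_c(\theta,\cdot)$. Hence

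$$
\int_{G_K}f-c|G_K|=V_c(0).
\tag{6}
$$

For $K=D'$ the radial function is $r_c^-$, and for $K=D$ it is $r_c^+$. Both functions are thus bounded and measurable, and the two volumes are $v_c^-$ and $v_c^+$.

It remains to attain the intermediate volumes. Since $v_c^+\ge v>0$, the set $D$ is non-empty. Let $K_0$ be the closure of $D'$, or a single point of $D$ if $D'$ is empty. Then $|G_{K_0}|=v_c^-$, because taking the closure of a convex set preserves its volume and a segment has volume zero. The compact convex sets $K_s=(1-s)K_0+sD$, for $0\le s\le1$, all lie between $D'$ and $D$. The volume $|G_{K_s}|$ is continuous in $s$, so it takes the value $v$. Equation (6) completes the proof. ∎

We can now answer Question 1.

**Theorem 1.** *Let $\alpha\in(0,1]$, $c=\alpha/(1+\alpha)$ and $\lambda=(1+\alpha)^{1/n}$. For every prediction $f$,*

$$
E_\alpha(f)=\{x:V_c(x)\ge cm\}.
$$

*For a hard prediction $P$, this region is the convex body*

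$$
E_\alpha(P)=\{x:|P\cap P_{x,\lambda}|\ge\alpha|P|\},
$$

*and each of its points $x$ belongs to the admissible object $\operatorname{conv}\big(\{x\}\cup(P\cap P_{x,\lambda})\big)$.*

*Proof.* If an admissible object contains $x$, then (2) and (4) give $V_c(x)\ge cm$. Conversely, suppose that $V_c(x)\ge cm$. Then $V_c(x)>0$, so $v_c^+>0$. The body $G_D$ from the proof of Lemma 2 contains $x$ and satisfies (2).

We next compute $V_c$ for a hard prediction and an arbitrary $c\in[0,1)$. Put $\lambda=(1-c)^{-1/n}$ and translate so that $x=0$. Rays that miss $P$ contribute nothing. If a ray meets $P$ in the radii $[a,b]$, then

$$
\sup_r\Phi_c(\theta,r)=\frac{(b^n-a^n-cb^n)_+}{n}=(1-c)\,\frac{(b^n-\lambda^na^n)_+}{n}.
$$

The same ray meets $P\cap\lambda P$ in the radii $\lambda a\le r\le b$. Integration over $\theta$ yields

$$
V_c(x)=(1-c)\,|P\cap P_{x,\lambda}|,\qquad\lambda=(1-c)^{-1/n}.
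\tag{7}
$$

For $c=\alpha/(1+\alpha)$ we have $\lambda^n=1+\alpha$ and $c/(1-c)=\alpha$, which proves the formula.

At a non-zero point $r\theta\in P$, we have $F(r\theta)=1-(a/r)^n$. This is at least $c$ exactly when $r\ge\lambda a$. Hence $G_D$ is the object in the statement.

Finally, $P_{x,\lambda}=\lambda P-(\lambda-1)x$. For $\lambda>1$, this set meets $P$ exactly when $x$ lies in

$$
Z_\lambda=\frac{\lambda P-P}{\lambda-1}=P+\frac{P-P}{\lambda-1}.
\tag{8}
$$

The set $\{(x,y):y\in P\cap P_{x,\lambda}\}$ is convex. By the Brunn–Minkowski inequality, the continuous function $x\mapsto|P\cap P_{x,\lambda}|^{1/n}$ is therefore concave on $Z_\lambda$. Thus $E_\alpha(P)$ is compact and convex. It contains $P$, because $P$ is admissible. ∎

For a polytope, the test is particularly simple. *For each facet inequality that $x$ violates, move that facet inward by $\lambda-1$ times the violation. The point $x$ is certified free exactly when less than a fraction $\alpha$ of the volume remains.* Indeed, dilation about $x$ turns $\langle u,y\rangle\le s$ into $\langle u,y\rangle\le s-(\lambda-1)(\langle u,x\rangle-s)$.

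In particular, consider a box with side lengths $\ell_1,\dots,\ell_n$ in its own centered coordinates, and let $d_i=(|x_i|-\ell_i/2)_+$. Then

$$
E_\alpha(P)=\Big\{x:\ \prod_{i=1}^n\Big(1-(\lambda-1)\frac{d_i}{\ell_i}\Big)_+\ge\alpha\Big\}.
\tag{9}
$$

The smallest $k$-expansion containing this region has $k=1+2(1-\alpha)/(\lambda-1)$. Substituting $n=1$ returns the factor $(2-\alpha)/\alpha$ of [1], whose worst case deviates from the prediction along one axis only.

### 4.2 Arbitrary Overlap Criteria

Theorem 1 uses a single value of $c$. Varying $c$ determines the whole trade-off between the volume of the object and its overlap with the prediction.

**Theorem 2.** *Let $f$ be a prediction.*

*(i) For every $x\in\mathbb R^n$ and $v>0$,*

$$
\max\{I(G):G\ni x\text{ a convex body},\ |G|=v\}=\min_{c\ge0}\big(V_c(x)+cv\big)=:J(x,v).
$$

*Consequently, the optimal region of an arbitrary overlap criterion $\psi$ is the set of $x$ such that $J(x,v)\ge\psi(v)$ for some $v>0$.*

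*(ii) Suppose that $\psi(v)=\max_{1\le j\le N}(p_j+c_jv)$, where all $p_j,c_j\ge0$, some $p_j$ is positive, and some $c_j$ is positive. Then the optimal region is*

$$
\big\{x:\ V_c(x)\ge p\ \text{ for all }(p,c)\in\operatorname{conv}\{(p_1,c_1),\dots,(p_N,c_N)\}\big\}.
$$

*For a hard prediction, this region is convex.*

*Proof.* (i) By (4), it suffices to find one $c\ge0$ and one convex body $G\ni x$ of volume $v$ with equality in (4). Translate so that $x=0$.

Let $0<c<c'$, and let $r$ and $r'$ maximize $\Phi_c(\theta,\cdot)$ and $\Phi_{c'}(\theta,\cdot)$, respectively. Adding the two optimality inequalities gives $(c'-c)(r^n-r'^n)\ge0$. Hence $r_{c'}^+\le r_c^-$.

Since $\Phi_c(\theta,r)$ is continuous in $(c,r)$, limits of maximizers are maximizers. It follows that $r_{c'}^+\downarrow r_c^+$ as $c'\uparrow c$, and that $r_{c'}^+\uparrow r_c^-$ as $c'\downarrow c$. By dominated convergence,

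$$
\lim_{c'\uparrow c}v_{c'}^+=v_c^+,\qquad\lim_{c'\downarrow c}v_{c'}^+=v_c^-.
$$

Also, $v_c^+=0$ for $c>1$. If $v_c^+\ge v$ for some $c>0$, take the supremum of all such $c$. For this value we have $v_c^-\le v\le v_c^+$, and Lemma 2 supplies the required body.

Otherwise, $v_c^+<v$ for all $c>0$. The sets $G_D$ from the proof of Lemma 2 increase as $c\downarrow0$. Their union $U$ is therefore convex, with $|U|\le v$. It contains the interior of the convex set $\{f>0\}$, since both $f$ and $F$ are positive there. Thus $\int_Uf=m$. A convex set with non-empty interior and finite volume is bounded, so $\overline U$ is a convex body. Either $\overline U$ or one of its parallel bodies has volume $v$. Its overlap is $m=V_0(x)$, so it gives equality in (4) with $c=0$.

(ii) An admissible object satisfies $I(G)\ge p+c|G|$ for every $(p,c)$ in the convex hull. By (4), all its points lie in the stated set.

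Conversely, let $x$ lie in that set, and put $J(x,0)=0$. By (i), the function $J(x,\cdot)$ is concave and satisfies $0\le J(x,v)\le\min(m,v)$. It is thus continuous on $[0,\infty)$. Moreover,

$$
\sup_{v\ge0}\big(J(x,v)-cv\big)=V_c(x)\qquad(c\ge0).
$$

Here "$\le$" follows from (4). For "$\ge$", use large balls if $c=0$, use $v=0$ if $V_c(x)=0$, and use Lemma 2 otherwise.

The continuous function $J(x,v)-p-cv$ is concave in $v$ and affine in $(p,c)$, and $(p,c)$ ranges over a compact convex set. Sion's minimax theorem [14] allows the supremum and the minimum to be exchanged under these conditions, so

$$
\sup_{v\ge0}\big(J(x,v)-\psi(v)\big)=\min_{(p,c)}\big(V_c(x)-p\big)\ge0 .
$$

The function $J(x,\cdot)-\psi$ is continuous, is negative at $0$, and tends to $-\infty$. Its supremum is therefore attained at some $v>0$, and (i) gives an admissible object containing $x$.

For a hard prediction, every set $\{V_c\ge p\}$ is convex. This follows from the proof of Theorem 1 if $0<c<1$, and $V_c$ is constant otherwise. ∎

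As an illustration, let $0<\varepsilon<1$. The criterion $|P\triangle G|\le\varepsilon|P|$ has $c=1/2$ and $p=(1-\varepsilon)|P|/2$. By (7), its optimal region is

$$
\{x:|P\cap P_{x,2^{1/n}}|\ge(1-\varepsilon)|P|\}.
\tag{10}
$$

This also tells us when uniform enlargement wastes no space. Meyer, Reisner and Schmuckenschläger [15] proved that an origin-symmetric convex body $P$ is an ellipsoid if, for some $\lambda>0$, the volume $|P\cap(z+\lambda P)|$ depends only on the norm $\|z\|_P$. Hence, for origin-symmetric $P$, the regions (10) are dilates of $P$ for all $\varepsilon$ if and only if $P$ is an ellipsoid.

### 4.3 Non-Convex Objects

Pedestrians and cyclists are not convex. Some assumption on their shape is nevertheless necessary, because attaching a long segment to an object does not change its IoU. We use the *solidity* $|G|/|\operatorname{conv}G|$, which can be measured on annotations.

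**Theorem 3.** *Let $P$ be a hard prediction and let $\alpha,\sigma\in(0,1]$. A point $x$ belongs to a compact object $G$ with solidity at least $\sigma$ and $\mathsf{IoU}(P,G)\ge\alpha$ if and only if*

$$
|P\cap P_{x,\lambda}|\ge\alpha|P|\Big(1-\frac{1-\sigma}{\sigma}(\lambda^n-1)\Big)
\quad\text{for all }\lambda\ge1\text{ with }\ \lambda^n\le\frac{1+\alpha}{1+\alpha-\alpha\sigma}.
$$

*These points form a convex set.*

*Proof.* We first show that such an object exists exactly when some convex body $H\ni x$ satisfies

$$
I(H)\ge\alpha|P|,\qquad(1+\alpha)I(H)\ge\alpha\big(|P|+\sigma|H|\big).
\tag{11}
$$

Given $G$, take $H=\operatorname{conv}G$. Then $I(H)\ge I(G)\ge\alpha|P|$. The second inequality follows from (2) and $|G|\ge\sigma|H|$.

Given $H$, consider the compact sets

$$
G_\delta=\{x\}\cup(H\cap P)\cup\{y\in H:\operatorname{dist}(y,\partial H)\le\delta\},\qquad\delta\ge0.
$$

Each has convex hull $H$ and overlap $I(H)$. Their volume varies continuously from $I(H)$ to $|H|$. Choose $\delta$ with $|G_\delta|=\max(I(H),\sigma|H|)$. Then $G_\delta$ has solidity at least $\sigma$. The two inequalities in (11) give (2) for the two possible values of this maximum.

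Now apply Theorem 2(ii) to (11). The relevant pairs $(p,c)$ are

$$
p=\alpha|P|(1-c/\sigma),\qquad0\le c\le\frac{\alpha\sigma}{1+\alpha}.
$$

Substituting (7), with $1/(1-c)=\lambda^n$ and $c/(1-c)=\lambda^n-1$, gives the statement. ∎

## 5 Connecting the Optimal Region with Motion Planning

Suppose that the post-processor outputs $R$ and that the planner adds a buffer set $B$. Their combined effect is sound exactly when $E_\alpha(P)\subseteq R+B$. We now bound the total margin that the two components must provide. Recall that the support function of $P-P$ in a unit direction is the width of $P$ in that direction.

**Theorem 4.** *For $0<\alpha<1$, put*

$$
\tau=\frac{1-\alpha^{1/n}}{(1+\alpha)^{1/n}-1},\qquad T=\frac{(1-\alpha)^{1/n}}{1-(1-\alpha)^{1/n}}.
$$

*Every hard prediction satisfies*

$$
P+\tau(P-P)\subseteq E_\alpha(P)\subseteq P+T(P-P).
$$

*Both constants are best possible. In particular, $|E_\alpha(P)|\ge(1+2\tau)^n|P|$.*

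*Proof.* Let $\lambda=(1+\alpha)^{1/n}$. For the first inclusion we argue as in [10]. The function $|P\cap P_{x,\lambda}|^{1/n}$ is concave and non-negative on $Z_\lambda$, and it equals $|P|^{1/n}$ on $P$. It is therefore at least $(\alpha|P|)^{1/n}$ on

$$
\alpha^{1/n}P+(1-\alpha^{1/n})Z_\lambda=P+\tau(P-P).
$$

Since this set equals $(1+\tau)P+\tau(-P)$, the Brunn–Minkowski inequality gives the volume bound.

For the second inclusion, let $x$ belong to an admissible object $G$. Then $I(G)\ge\alpha|G|$, so (4) gives $V_c(x)>0$ for $0<c<\alpha$. By (7) and (8),

$$
x\in P+\frac{P-P}{(1-c)^{-1/n}-1}.
$$

Letting $c\uparrow\alpha$ proves the inclusion.

To see that $\tau$ is sharp, let $P$ be a simplex with barycentric coordinates $\beta_0,\dots,\beta_n$. Put $\eta=\sum_i(-\beta_i(x))_+$. The set $P\cap P_{x,\lambda}$ is given by the inequalities $\beta_i(y)\ge(\lambda-1)(-\beta_i(x))_+$. Its volume is $(1-(\lambda-1)\eta)_+^n|P|$, so $x\in E_\alpha(P)$ implies $\eta\le\tau$. Separating the positive and negative coordinates writes $x=p+\eta(p-q)$ with $p,q\in P$. Thus the first inclusion is an equality for simplices.

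To see that $T$ is sharp, let $G$ be a cone of height one. Obtain $P$ by cutting off its tip, parallel to the base, at depth $\rho=(1-\alpha)^{1/n}$. Then $\mathsf{IoU}(P,G)=\alpha$. The apex protrudes by $\rho$ in a direction in which $P$ has width $1-\rho$, and $\rho/(1-\rho)=T$. ∎

In each direction, the necessary margin is thus between $\tau$ and $T$ times the predicted width. The proof of the upper bound used only $\mathsf{IoGT}\ge\alpha$.

A detector may come with a distribution of IoU values instead of a fixed threshold. Theorem 1 converts this statistical evidence into an exact worst-case risk. Fix a hard prediction $P$, and let the non-empty compact set $S$ be the space swept by a planned motion. Define

$$
\alpha_S=\max\{\alpha\in(0,1]:S\cap E_\alpha(P)\ne\emptyset\}.
$$

The maximum exists because every point lies in some $E_\alpha(P)$, the set $S$ is compact, and the condition in (1) is closed in $(x,\alpha)$.

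**Corollary 1.** *Every random convex object $G$ satisfies*

$$
\Pr(G\cap S\ne\emptyset)\le\Pr\big(\mathsf{IoU}(P,G)\le\alpha_S\big).
$$

*For every prescribed distribution of the IoU on $(0,1]$, some random convex object attains equality.*

*Proof.* An object that meets $S$ has IoU at most $\alpha_S$, which gives the inequality. For equality, choose a convex body $H$ that meets $S$ and has IoU equal to $\alpha_S$. The IoU of the parallel bodies of a convex body is continuous in the radius and tends to zero. Draw $\beta$ from the prescribed distribution. If $\beta\le\alpha_S$, take the smallest parallel body of $H$ with IoU $\beta$, allowing radius zero. Otherwise, take the smallest such parallel body of $P$. The resulting object meets $S$ exactly when $\beta\le\alpha_S$. ∎

## 6 Evaluation

We compare the optimal region with uniform enlargement for a box prediction in 3D. All values are computed from closed formulas and do not depend on a detector or a dataset.

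To find the volume of (9), split the region according to the set of indices with $d_i>0$, and substitute $s_i=1-(\lambda-1)d_i/\ell_i$. This gives

$$
\frac{|E_\alpha(P)|}{|P|}=\sum_{j=0}^n\binom nj\Big(\frac2{\lambda-1}\Big)^j\Big(1-\alpha\sum_{i=0}^{j-1}\frac{(\ln(1/\alpha))^i}{i!}\Big).
$$

The last factor is the probability that a product of $j$ independent uniform variables on $[0,1]$ is at least $\alpha$.

**Table 1.** Reserved volume relative to $|P|$, and margin constants, for $n=3$.

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Expansion by $(2-\alpha)/\alpha$ | 27.0 | 12.7 | 6.4 | 3.4 | 1.8 |
| Smallest sound expansion of a box | 494.9 | 186.8 | 69.0 | 23.1 | 6.2 |
| Optimal region of a box | 197.6 | 79.1 | 32.8 | 13.3 | 4.7 |
| Lower bound for every convex prediction | 57.1 | 23.1 | 10.1 | 4.6 | 2.1 |
| $\tau$ | 1.43 | 0.92 | 0.58 | 0.33 | 0.14 |
| $T$ | 3.85 | 2.80 | 2.03 | 1.41 | 0.87 |

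We draw three conclusions from Table 1.

1. The class of ground-truth shapes matters. The factor of [1] is sound for aligned box labels. For general convex objects, the volume it reserves is below the lower bound at every listed threshold.
2. The optimal region saves between $24\%$ and $60\%$ of the volume of the smallest sound expansion. No other sound post-processor can save more.
3. Substantially smaller margins require a stronger criterion. At $\alpha=0.5$, equation (9) allows an object to protrude by $3.46$ side lengths. Adding the requirement $\mathsf{IoGT}\ge0.9$ limits this to $0.87$ side lengths, and Theorem 2 gives the exact region for the combined criterion.

## 7 Concluding Remarks

We determined the exact spatial content of an overlap guarantee. For convex predictions and the IoU, the optimal safety post-processor is given by one intersection volume. The same argument gives the optimal region for log-concave predictions under any overlap criterion, and for convex predictions of non-convex objects with given solidity. The guarantees concern detected objects that satisfy the stated criterion, so missed objects need a separate argument.

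Three problems remain open. (a) For several perception pipelines, Appendix A.2 gives a sound region, but we do not determine the optimal one. (b) For non-convex predicted masks, inequality (4) remains valid, but the best segments on the rays need no longer form a convex set. (c) Metrics that weight space by its distance to the ego vehicle would require a weighted version of Lemma 2.

## A Appendix

### A.1 Proof of Lemma 1

We use the transport argument of Busemann and Ball [11,12]. We give it in full because in our application $f$ may vanish near the origin.

Since $f$ is bounded and upper semicontinuous, the reverse Fatou lemma shows that $F$ is upper semicontinuous. The sets $\{F\ge c\}$ are thus closed. A closed midpoint-convex set is convex, and $\{F>c\}$ is a nested union of sets $\{F\ge c'\}$. It therefore suffices to prove

$$
F(y)\ge\min\big(F(y_0),F(y_1)\big),\qquad y=\tfrac12(y_0+y_1).
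$$

Put $A=F(y_0)$ and $B=F(y_1)$. We may assume that both are positive. On $(0,1)$, each function $g_i(\rho)=f(\rho y_i)$ is log-concave. Hence it is positive and continuous on an open interval and vanishes outside the closure of that interval. For $z\in(0,1)$, define $r(z),s(z)\in(0,1)$ by

$$
n\int_0^{r(z)}g_0(\rho)\rho^{n-1}d\rho=zA,\qquad n\int_0^{s(z)}g_1(\rho)\rho^{n-1}d\rho=zB.
$$

These functions are increasing and continuously differentiable, with $nr^{n-1}g_0(r)r'=A$ and $ns^{n-1}g_1(s)s'=B$.

Let $t=2rs/(r+s)\in(0,1)$ and $\mu=s/(r+s)$. Then $t/r=2\mu$, $t/s=2(1-\mu)$, and

$$
ty=\mu\,ry_0+(1-\mu)\,sy_1,\qquad\frac{t'}t=\mu\frac{r'}r+(1-\mu)\frac{s'}s .
$$

The first identity and log-concavity give $f(ty)\ge g_0(r)^\mu g_1(s)^{1-\mu}$. The second identity and the weighted arithmetic–geometric mean inequality give

$$
nt^{n-1}t'=\mu\frac{(2\mu)^nA}{g_0(r)}+(1-\mu)\frac{(2(1-\mu))^nB}{g_1(s)}
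\ge\frac{\big(2\mu^\mu(1-\mu)^{1-\mu}\big)^nA^\mu B^{1-\mu}}{g_0(r)^\mu g_1(s)^{1-\mu}}.
$$

Since $\mu^\mu(1-\mu)^{1-\mu}\ge1/2$, we obtain $nf(ty)t^{n-1}t'\ge\min(A,B)$. The function $t(z)$ is increasing with values in $(0,1)$, so

$$
F(y)\ge\int_0^1nf\big(t(z)y\big)\,t(z)^{n-1}t'(z)\,dz\ge\min(A,B).\qquad∎
$$

### A.2 A Sound Region for Several Pipelines

Inequality (4) does not use log-concavity and holds for every integrable $f\ge0$. Suppose that pipelines $f_1,\dots,f_N$ observe the same convex object $G$ and guarantee $\int_Gf_j\ge p_j+c_j|G|$. For weights $w_j\ge0$, form $V_c$ from $f=\sum_jw_jf_j$ and $c=\sum_jw_jc_j$. Every point $x\in G$ then satisfies

$$
V_c(x)\ge\sum_jw_jp_j .
$$

Imposing this inequality for all weights gives a sound region. For IoU guarantees, it is contained in the intersection of the individual optimal regions, as one sees by putting all the weight on one pipeline.

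The containment can be strict. Take two disjoint hard predictions of equal volume $m$, a threshold $\alpha\in(1/2,1)$, and weights $1/2$. Then $c=\alpha/(1+\alpha)\in(1/3,1/2)$, and

$$
V_c(x)\le\int(f-c)_+=(1-2c)m<cm
$$

for every $x$. The joint region is empty, which shows that the two guarantees are inconsistent. By Theorem 4, the individual regions still intersect when the predictions are close enough.
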